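\documentclass{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\bhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\ihdr}[1]{\medskip\noindent\textit{#1.}}
\newcommand{\len}{\lambda}
\newcommand{\bset}{\{0,1\}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\dist}{\mathrm{dist}}

\title{One Bit per Path Suffices:\\ Perfectly Secure One-Way Transmission against a Mobile Byzantine Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob are joined by $n$ disjoint paths, share no key, and face an unbounded adversary who reads and overwrites $t$ of the paths. Transmission with zero error and zero leakage requires $n\ge 3t+1$ if it is one-way and $n\ge 2t+1$ if it is interactive. The known protocols that meet these bounds need the adversary to stay in place while a packet goes through, and the packet length grows with $t$. In the multipath model of Ahmadi and Safavi-Naini she may move after every $\len$ bits. For constant $\len$ and large $t$, alphabet-size bounds for secret sharing rule out every one-way protocol on $3t+1$ paths that finishes between two of her moves.

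We prove that the one-way threshold nevertheless does not depend on $\len$: perfectly secure one-way transmission is possible if and only if $n\ge 3t+1$, even when the adversary moves after every bit. More generally, binary words sent over many time intervals can have privacy threshold $t$ and distance $d$ exactly when $n\ge t+d$, which is what Reed--Solomon codes achieve over large fields. Thus one bit can be shared perfectly, with one-bit shares, among sufficiently many committees of $n$ players, so that $t$ members of each committee learn nothing and $t+1$ members of each recover it. These are existence results and the protocols are extremely long. We show that for $\len=1$ and $n=3t+1$, every one-way protocol needs exponentially many intervals. For interactive protocols we show that the threshold is $2t+1$ whenever $\len\ge\log(2t+1)$; shorter packets remain open in that case.
\end{abstract}
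\keywordname{} Secure message transmission, information-theoretic security, mobile adversary, secret sharing

\section{Introduction}
Disjoint communication paths can take the place of a secret key. Dolev, Dwork, Waarts and Yung \cite{DDWY93} determined how many are needed when an unbounded Byzantine adversary controls $t$ of them. A message can be delivered with no error and no leakage over $3t+1$ paths in one direction, or over $2t+1$ paths with interaction, and neither number can be lowered. Later work showed that connectivity requirements stay the same if the adversary changes her paths between rounds \cite{SRR07,PCRSR09}.

A round, however, is as long as the protocol designer wants it to be. Ahmadi and Safavi-Naini \cite{AS14} pointed out that the speed of the adversary is a property of the physical system. They measure it by the number $\len$ of bits that cross a path before she can move, and they observe that a protocol with longer rounds may lose its security. They go on to study passive eavesdroppers, using algebraic-geometric secret sharing when $\len$ is too small for Shamir's scheme.

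Their observation reopens the basic question about Byzantine adversaries: how many paths does perfect security need when $\len$ is fixed? There is good reason to expect a larger answer. A one-way protocol that sends one packet on each of $3t+1$ paths is a threshold secret sharing scheme, and such a scheme needs an alphabet of at least $2t+2$ symbols \cite{CCX13}. Cutting a long share into short packets does not help, since the adversary can then read and damage a part of every share. Algebraic-geometric schemes \cite{CC06} have short shares, but need a number of extra paths proportional to $n$.

We show that for one-way transmission no extra path is needed.

\subsection{Our work: perfect SMT with short packets}
We use the full-access setting of \cite{AS14} with a Byzantine adversary, Eve. In each time interval a packet of $\len$ bits crosses each of the $n$ paths. Eve picks $t$ paths anew in every interval, reads their packets and replaces them as she likes. We ask for \emph{perfectly secure message transmission (P-SMT)}: the protocol ends after a fixed number of intervals, Bob always obtains the message, and Eve's view is independent of it.

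\bhdr{One-way P-SMT}
Our main result is that \emph{for every $\len\ge1$, one-way P-SMT is possible if and only if $n\ge 3t+1$} (Theorem~\ref{thm-oneway}). It follows from a coding theorem (Theorem~\ref{thm-pairs}). Whenever $n\ge t+d$, there are two distributions on binary matrices with $n$ columns and sufficiently many rows, with the following properties. They look the same to anyone who reads $t$ entries of each row. Yet any matrix drawn from one differs from any matrix drawn from the other in at least $d$ entries of some row. No alphabet allows a smaller $n$. In particular, the alphabet-size bounds for threshold secret sharing \cite{CCX13,BGK16} do not carry over from one interval to many.

\bhdr{Approach}
The proof has two parts. The first builds a code that Bob can always decode, and in which everything Eve can see is consistent with at least two decoded values. This is a problem about packing boxes into a discrete cube, which we solve by induction on $t$. The second part turns such ambiguity, in a linear-algebraic form, into exact equality of distributions. It combines linear programming duality with a list-decoding argument.

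\bhdr{Two-way P-SMT}
The interactive protocols for $n=2t+1$ known to us put on the order of $t\log t$ bits on a path in one round. We show that $\len\ge\log(2t+1)$ is enough (Theorem~\ref{thm-twoway}). For smaller $\len$ we do not determine the two-way threshold. Our main result places it between $2t+1$ and $3t+1$.

\bhdr{The number of intervals}
Our results concern possibility and not efficiency. The one-way protocol is obtained by an existence proof, and its length grows like a tower of exponentials in $t$. Some blow-up cannot be avoided: for $\len=1$ and $n=3t+1$, every one-way protocol needs $2^{\Omega(t)}$ intervals (Theorem~\ref{thm-length}). Table~\ref{tab-summary} collects the connectivity results.

\begin{table}
\centering
\caption{Packet lengths at which the optimal connectivity is attained with perfect security}\label{tab-summary}
\begin{tabular}{|l|c|c|c|}
\hline
~\textbf{Task} & ~\textbf{Connectivity}~ & ~\textbf{Earlier protocols}~ & ~\textbf{This work}~\\
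\hline
~One-way & $n\ge 3t+1$ & $\len=\log t+O(1)$ & every $\len\ge1$\\
~One-way, detection only~ & $n\ge 2t+1$ & $\len=\log t+O(1)$ & every $\len\ge1$\\
~Two-way & $n\ge 2t+1$ & $\len=O(t\log t)$ & ~$\len\ge\log(2t+1)$~\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}

\subsubsection{Mobile adversaries}
Mobile corruption was introduced by Ostrovsky and Yung \cite{OY91}. For message transmission it was studied in \cite{SRR07,PCRSR09}, with no bound on what a path carries between moves. Fischer and Parter \cite{FP23} consider mobile adversaries in networks whose messages have logarithmic length. The parameter $\len$ is taken from \cite{AS14}, which is the starting point of this paper.

\subsubsection{Secret sharing with short shares}
Lower bounds on the share alphabet are due to Kilian and Nisan, to Cascudo, Cramer and Xing \cite{CCX13}, and to Bogdanov, Guo and Komargodski \cite{BGK16}. Known ways around them weaken the security guarantee. Lin et al.\ \cite{LCGSW19} obtain binary shares and an arbitrarily small relative gap by allowing negligible error and leakage. In weakly private schemes \cite{BF07,BIKL25}, a view only has to be possible under every secret. We keep both guarantees exact and use many intervals instead.

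\subsubsection{Zero-error secrecy}
Wiese et al.\ \cite{WOJPSS16} study zero-error codes in which each view of the eavesdropper is possible under two messages. They show by example that such codes can exist at large block length when none exists at length one, and they leave open the general question of which channels have them. The first part of our proof constructs such a code for the multipath channel. Their notion puts no constraint on probabilities, and this is what our second part supplies.

\subsubsection{Techniques}
Passing to Hamming weights goes back to Minsky and Papert \cite{MP69}. The duality between indistinguishable distributions and polynomials was applied to secret sharing by Bogdanov et al.\ \cite{BIVW16}. We use the tournaments of Erd\H{o}s \cite{Er63} as bounded time-stamps, an idea of Israeli and Li \cite{IL93}. The amplification step resembles zero-error list decoding \cite{El88}. The two-way protocol combines Reed--Solomon syndromes, which are familiar in SMT (cf.\ \cite{KS08}), with worst-case interactive reconciliation in the manner of Naor, Orlitsky and Shor \cite{NOS93}. The length bound extends the Fourier-analytic approach of \cite{BGK16}.

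\subsection*{Notation}
Logarithms are binary, and $t\ge1$ throughout. We write $[a,b]$ for a range of integers and $I_t=[0,t]$. The weight of a word is its number of nonzero entries, and distance between words is Hamming distance. For a finite set $U$ and a linear space $V\subseteq\R^U$, the space $V^{\otimes M}$ is spanned by the functions $p_1(u_1)\cdots p_M(u_M)$ on $U^M$ with all $p_i\in V$. A space is \emph{rational} if it is spanned by rational vectors.

\section{Preliminaries}

\subsection{Secret sharing and alphabet size}\label{sec-sss}
Suppose a secret is split into $n$ shares over an alphabet of size $q$, so that any $t$ shares are independent of it and any $t+1<n$ shares determine it. Shamir's scheme \cite{Sh79} achieves this over any field with $q>n$. In the other direction, $q\ge n-t+1$ \cite{CCX13} and $q\ge t+2$ \cite{BGK16}, even for a one-bit secret. We quote these bounds for comparison only.

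\subsection{Two standard tools}
The first tool is Gordan's theorem of the alternative (see \cite{Sc86}).

\begin{lemma}\label{lem-gordan}
Let $X$ be finite, let $W\subseteq\R^X$ be a rational space, and let $f:X\to\{\pm1\}$. If no $p\in W$ has $f(x)p(x)>0$ for all $x$, then there is a nonzero rational $\nu\in\R^X$, orthogonal to $W$, with $f(x)\nu(x)\ge0$ for all $x$.
\end{lemma}

In a \emph{tournament}, exactly one of any two distinct elements beats the other, and no element beats itself. The second tool is a coloured form of the result of \cite{Er63}.

\begin{lemma}\label{lem-tournament}
Let $G$ be a nonempty finite set and $h\ge1$. Every sufficiently large finite set $\Omega$ has a tournament and a colouring $\kappa:\Omega\to G$ with the following property. For every nonempty $A\subseteq\Omega$ with $|A|\le h$ and every $z\in G$, some element of colour $z$ beats all elements of $A$.
\end{lemma}
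\begin{proof}
Choose all orientations and colours uniformly and independently. The property fails with probability at most $|G|\,|\Omega|^h(1-2^{-h}/|G|)^{|\Omega|-h}$, which tends to zero. \qed
\end{proof}

\section{Problem Description}

\subsection{The Byzantine multipath setting}
In the \emph{$(n,t,\len)$-Byzantine setting}, Alice and Bob have access to all of $n$ paths and share no secret. In each interval one of them sends a packet from $\bset^\len$ on every path. Eve selects at most $t$ paths in that interval, reads their packets, and replaces them arbitrarily. Each of her choices may depend on her coins and on everything she has read so far. These coins and readings form her \emph{view}.

One may also let the sender leave paths idle, and let Eve drop or insert packets on her paths. This adds one symbol to the packet alphabet. All our theorems hold under both conventions: our protocols read an idle path as a zero packet, and our lower bounds allow the extra symbol.

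\subsection{P-SMT protocols: definition}
A protocol has a fixed finite number of intervals and a fixed sender for each. It is \emph{one-way} if Alice is always the sender. The parties may privately sample from finite distributions with rational probabilities.

\begin{definition}[P-SMT protocol]
A protocol for messages $s\in\bset^k$ is a \emph{P-SMT protocol} if the following hold for every strategy of Eve.
\begin{itemize}
\item Reliability: Bob outputs $s$ with probability one.
\item Secrecy: Eve's view has the same distribution for all $s$.
\end{itemize}
P-SMT is \emph{possible} in a setting if there is such a protocol for every $k\ge1$.
\end{definition}

All impossibility statements below hold already for $k=1$.

\subsection{Relation to pairs of distributions}
A one-way transmission of one-bit packets is a matrix with a row for each interval and a column for each path. A \emph{$t$-window} is a set of positions with at most $t$ positions in each row.

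\begin{definition}[Pair]\label{def-pair}
An \emph{$(n,t,d)$-pair} of length $L$ consists of two distributions $P_0,P_1$ on $\bset^{L\times n}$, with rational probabilities, such that
\begin{enumerate}[(i)]
\item $P_0$ and $P_1$ have the same marginal on every $t$-window;
\item for all $x\in\supp P_0$ and $y\in\supp P_1$, there is an $i$ such that the $i$-th rows of $x$ and $y$ are at distance at least $d$.
\end{enumerate}
\end{definition}

The row $i$ in (ii) may depend on $x$ and $y$. Our construction rests on this freedom.

\section{One-way P-SMT}

\subsection{A small example}
No $(5,1,3)$-pair has length one. Indeed, independent binary words with the same single-position marginals differ in at most $5/2$ of their five positions on average. Length $16$ is enough, as follows.
\begin{itemize}
\item To send $0$, choose $16$ independent uniform rows of weight one.
\item To send $1$, draw independent bits $z_1,\dots,z_{16}$, each equal to one with probability $1/5$. If at least two of them are ones, fill row $i$ with copies of $z_i$. Otherwise put a uniform word of weight four in one uniformly chosen row, and zeros elsewhere.
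\end{itemize}
Read one position in each row. Under message $0$ the result is distributed as $z$. In the last case of message $1$, the result is zero with probability $1/5$ and is any given unit vector with probability $1/20$. This is the law of $z$ conditioned on having weight at most one, so the two marginals agree. Finally, message $1$ always has a row of weight at least four, which gives distance three.

This example uses one path more than $t+d$. Reaching $n=t+d$ for every $t$ takes the two lemmas below.

\subsection{Closed packings}\label{sec-packings}
Let $n=t+d$, and let Alice send a uniform row of a chosen weight. All that Eve learns from $t$ positions is the number $z\in I_t$ of ones among them. Weights in $[0,g]$ give $z\in[0,g]$, and weights in $[g+d,n]$ give $z\in[g,t]$. These two sets of weights are at distance $d$, and their ranges of $z$ share just one point. We want to arrange such one-point overlaps, over many intervals, so that together they cover all that Eve can see.

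A \emph{segment} is either a \emph{low} segment $[0,g]$ or a \emph{high} segment $[g,t]$, with $g\in I_t$. Its \emph{side} is $0$ if it is low and $1$ if it is high. The side is part of the data, so $[0,t]$ occurs with both sides. A low segment $[0,g]$ and a high segment $[g',t]$ are \emph{apart} if $g\le g'$. The one-point segments $\{0\}$ and $\{t\}$ are called \emph{thin}. A thin segment is apart from every segment of the other side.

A \emph{box} in $I_t^k$ is a product of $k$ segments, and its \emph{corner} is the vector in $\bset^k$ of their sides. Two boxes are \emph{apart} if their segments are apart in at least one coordinate.

\begin{definition}[Packing]
A \emph{packing} is a nonempty set of boxes in which any two boxes with different corners are apart. A point is \emph{covered} if it lies in one of the boxes. It is \emph{exposed} if it is covered and all the boxes containing it have the same corner. A packing is \emph{closed} if it has no exposed point.
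\end{definition}

The corner is the value that Bob can decode, and an exposed point is a view from which Eve can decode it too. For $t=1$ the four edges of the square form a closed packing, with subscripts showing sides:
\[
[0,1]_0\times\{0\},\qquad \{1\}\times[0,1]_0,\qquad [0,1]_1\times\{1\},\qquad \{0\}\times[0,1]_1 .
\]

\begin{lemma}\label{lem-packing}
For every $t\ge1$ there are a $k\ge1$ and a closed packing in $I_t^k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-packing}.
\end{proof}

The idea is to cover an exposed point a second time by replacing a thin segment with the full segment of the other side. This creates new exposed points and uses up a thin coordinate. Closed packings for smaller $t$ push exposed points back towards the boundary of the cube, where thin segments can be used again. Labels from a tournament then keep all the boxes compatible inside a cube of finite dimension.

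\subsection{From ambiguity to perfect secrecy}
In a closed packing, the weight vectors attached to any one corner produce no view that the other corners cannot produce. The same holds for linear combinations of view distributions. The next lemma shows that this is enough for perfect secrecy. It does not refer to paths: $U$ is the set of Alice's inputs, the classes are what Bob can tell apart, and $V$ consists of the expected values of Eve's statistics as functions of the input.

\begin{lemma}\label{lem-amplify}
Let a nonempty finite set $U$ be partitioned into classes. Let $V\subseteq\R^U$ be a rational space that contains no nonzero function supported in a single class. Then there are an $M\ge1$ and a nonzero rational function $\nu$ on $U^M$ that is orthogonal to $V^{\otimes M}$ and does not take both positive and negative values on any product of $M$ classes.
\end{lemma}
\begin{proof}
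See Appendix~\ref{app-amplify}.
\end{proof}

The positive and negative parts of $\nu$ become the encodings of the two messages. Together the two lemmas give the coding theorem.

\begin{theorem}\label{thm-pairs}
Let $n,t,d\ge1$. An $(n,t,d)$-pair of some finite length exists if and only if $n\ge t+d$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app-pairs}.
\end{proof}

\subsection{The one-way connectivity condition}
Let $n\ge 3t+1$ and fix an $(n,t,2t+1)$-pair $(P_0,P_1)$ of length $L$. Only the first bit of each packet is used. Each message bit $b$ is sent independently, as follows.

\bhdr{One-way P-SMT scheme $\FF_1$}
\begin{itemize}
\item Alice draws a matrix from $P_b$ and sends its $i$-th row in interval $i$, one entry on each path.
\item Bob finds a matrix in $\supp P_0\cup\supp P_1$ that is within distance $t$ of the received matrix in every row. He outputs the index of the support containing it.
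\end{itemize}

\begin{theorem}\label{thm-oneway}
For all $t\ge1$ and $\len\ge1$, one-way P-SMT is possible in the $(n,t,\len)$-Byzantine setting if and only if $n\ge 3t+1$. In that case $\FF_1$ achieves it, at a positive rate that does not depend on the message length.
\end{theorem}
\begin{proof}
See Appendix~\ref{app-oneway}.
\end{proof}

\begin{remark}
In the partial-access model of \cite{AS14}, Alice and Bob reach only $t_a$ and $t_b$ paths at a time. Running $\FF_1$ on a fixed set of paths gives P-SMT there whenever $\min(t_a,t_b)\ge 3t+1$.
\end{remark}

\bhdr{Implications for detection and secret sharing}
Other values of $d$ give two further results, which are also proved in Appendix~\ref{app-oneway}. A protocol has \emph{perfect detection} if Bob always outputs either the message or a rejection, and outputs the message whenever Eve changes nothing.

\begin{corollary}\label{cor-detect}
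For all $t,\len\ge1$, a one-way protocol with perfect secrecy and perfect detection exists if and only if $n\ge 2t+1$. Here Eve's view does not include whether Bob rejects.
\end{corollary}

\begin{corollary}\label{cor-sharing}
For all $1\le t<n$ there is an $L$ such that a secret bit can be shared among $L$ committees of $n$ players, with one-bit shares, as follows. A coalition with at most $t$ members in every committee learns nothing. A coalition with at least $t+1$ members in every committee recovers the secret with certainty.
\end{corollary}

By Section~\ref{sec-sss}, this is impossible with $L=1$ whenever $t+1<n$.

\section{Two-way P-SMT}
Corollary~\ref{cor-detect} does not lead directly to a two-way protocol for $n=2t+1$. Eve may force a rejection in every attempt, and announcing a rejection may leak information. Identifying corrupted paths is of no use either, since she moves. With logarithmic packets there is another route: it is enough that one syndrome is out of her reach.

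Let $n=2t+1\le 2^\len$. A party can \emph{publish} a bit by sending it on all paths, and the other party takes the majority. Let $\F$ be the field of size $2^\len$ and let $\alpha_1,\dots,\alpha_n\in\F$ be distinct. Let $H$ be the $(t+1)\times n$ matrix whose $j$-th column is $(1,\alpha_j,\dots,\alpha_j^t)$, and put
\[
D=\{He:\ e\in\F^n \text{ has weight at most } t\}\subseteq\F^{t+1}\cong\F_2^m,\qquad m=\len(t+1).
\]
If the first $t$ entries of such an $He$ vanish, then $e=0$ by the Vandermonde determinant. Hence $(0,\dots,0,1)\notin D$ and $|D|<2^m$. We can therefore fix $L$ so that $J=\lceil L\log|D|\rceil+3$ is less than $mL$. Each message bit $b$ is sent independently, as follows.

\bhdr{Two-way P-SMT scheme $\FF_2$}
\begin{enumerate}[(i)]
\item \emph{Raw key.} Alice sends independent uniform words $X_1,\dots,X_L\in\F^n$, and Bob receives $Y_1,\dots,Y_L$. They compute $K=(HX_i)_i$ and $K'=(HY_i)_i$ in $\F_2^{mL}$. The offset $K+K'$ lies in the candidate set $S=D^L$.
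\item \emph{Finding the offset.} The parties repeat the following $J$ times. By a fixed rule they choose a $g\in\F_2^{mL}$ whose inner product splits $S$ as evenly as possible. They publish $g\cdot K$ and $g\cdot K'$, and keep the $\Delta\in S$ with $g\cdot\Delta=g\cdot K+g\cdot K'$.
\item \emph{Transmission.} By a fixed rule they choose $g^*$ outside the span of the $J$ vectors used. Alice publishes $b+g^*\cdot K$. Bob adds $g^*\cdot(K'+\Delta)$ to it, where $\Delta$ is the remaining candidate.
\end{enumerate}

\begin{theorem}\label{thm-twoway}
Let $2^\len\ge 2t+1$. Two-way P-SMT is possible in the $(n,t,\len)$-Byzantine setting if and only if $n\ge 2t+1$. In that case $\FF_2$, run on $2t+1$ fixed paths, achieves it.
\end{theorem}
\begin{proof}
See Appendix~\ref{app-twoway}.
\end{proof}

\section{Practical Consideration}
Neither scheme is meant for use. Each step of the induction in Lemma~\ref{lem-packing} increases the dimension exponentially, and Lemma~\ref{lem-amplify} increases the length further. For $\FF_2$, our estimate $|D|<2^m$ gives a value of $L$ that is exponential in $\len t$.

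For one-way transmission of one-bit packets at the optimal connectivity, no protocol of polynomial length exists.

\begin{theorem}\label{thm-length}
Every one-way P-SMT protocol for a single bit in the $(3t+1,t,1)$-Byzantine setting uses at least $\frac13\left(\frac{256}{245}\right)^t$ intervals.
\end{theorem}
\begin{proof}
See Appendix~\ref{app-length}.
\end{proof}

One interval is enough as soon as $2^\len>3t+1$, by Shamir's scheme. So in the one-way case a very fast adversary costs the parties time, although she costs them no paths.

\section{Conclusion and Future Work}
We have determined the connectivity needed for perfectly secure one-way transmission at every speed of the adversary. It is $3t+1$, as for an adversary who never moves. The reason is that binary words over many intervals attain the same tradeoff between privacy and distance as Reed--Solomon codes.

Two questions remain. \textit{Is two-way P-SMT possible on $2t+1$ paths when $2^\len<2t+1$?} Our one-way method does not control what Bob's replies reveal. \textit{Can the one-way protocol be shortened to a single exponential in $t$?} That would match Theorem~\ref{thm-length} up to the constant in the exponent.

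\appendix

\section{Proof of Lemma \ref{lem-packing}}\label{app-packing}
Three facts follow directly from the definitions. A single box is a packing. The set of all products of boxes from several given packings is a packing. If a point is exposed in such a product, then each of its components is exposed in the corresponding factor.

We use strong induction on $t$. For $t=1$, Step~1 is empty and no hypothesis is needed.

\ihdr{Step 1: Packings that push a coordinate down}
We claim that for each $v\in[1,t-1]$ there is a packing $\QQ_v$ in some $I_t^{k_v}$ that covers $(v,\dots,v)$, and in which every exposed point has a coordinate smaller than $v$.

Take a closed packing in $I_{t-v}^{k_v}$, which exists by induction. Each of its boxes contains a vertex of the cube. Reflecting a coordinate, and exchanging the two sides in it, preserves closed packings. So we may assume that the origin is covered. Now replace every low segment $[0,g]$ by $[0,g+v]$ and every high segment $[g,t-v]$ by $[g+v,t]$. Corners and apartness are unchanged. A point $z$ with all coordinates at least $v$ lies in a new box exactly when $z-(v,\dots,v)$ lies in the old one. Hence $(v,\dots,v)$ is covered and no such $z$ is exposed.

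\ihdr{Step 2: A self-renewing set of points}
We claim that there are an $R\ge1$ and a nonempty set $G\subseteq I_t^R$ with the following property. For every $z\in G$ there are an index $r(z)$ with $z_{r(z)}\in\{0,t\}$ and a packing $\PP_z$ in $I_t^R$ such that
\begin{enumerate}[(a)]
\item $\PP_z$ covers $z$;
\item in coordinate $r(z)$, every box of $\PP_z$ has the segment $[0,t]$ with side $1-z_{r(z)}/t$;
\item every exposed point of $\PP_z$ belongs to $G$.
\end{enumerate}

Put
\[
m_0=t+1,\qquad m_v=k_v(m_0+\dots+m_{v-1})\quad(1\le v<t),\qquad R=m_0+\dots+m_{t-1}.
\]
For $z\in I_t^R$, let $N_0(z)$ count the coordinates equal to $0$ or $t$. For $1\le v<t$, let $N_v(z)$ count those equal to $v$. These counts add up to $R$, so $N_v(z)\ge m_v$ for some $v\in[0,t-1]$. Let $\lev(z)$ be the least such $v$, and define
\[
G=\{z\in I_t^R:\ N_0(z)>\lev(z)\}.
\]
The origin belongs to $G$.

Let $z\in G$ and $v=\lev(z)$. Since $N_0(z)\ge1$, we can choose $r(z)$. Let $\PP_z$ be the product of the following packings.
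\begin{itemize}
\item In coordinate $r(z)$, take the segment prescribed by (b).
\item In every other coordinate $i$ with $z_i\in\{0,t\}$, take the thin segment $\{z_i\}$.
\item If $v\ge1$, split $m_v$ of the coordinates equal to $v$ into $m_0+\dots+m_{v-1}$ groups of size $k_v$, and take $\QQ_v$ on each group.
\item In each remaining coordinate, take the low segment $[0,t]$.
\end{itemize}
Then (a) and (b) hold. For (c), let $z'$ be exposed. The thin segments give $N_0(z')\ge N_0(z)-1$. If $v=0$, then $N_0(z')\ge t>\lev(z')$. If $v\ge1$, then $z'$ has a coordinate smaller than $v$ in every group. Hence $\sum_{u<v}N_u(z')\ge\sum_{u<v}m_u$, and so
\[
\lev(z')\le v-1<N_0(z)-1\le N_0(z').
\]
In both cases $z'\in G$.

\ihdr{Step 3: Placing the packings $\PP_z$ in one cube}
Apply Lemma~\ref{lem-tournament} to $G$ with $h=2R$ and $\Omega=\F_2^m$, for a large $m$. Give each vertex $u$ of the hypercube $\bset^\Omega$ the \emph{label}
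\[
\ell(u)=\sum_{\omega:\,u_\omega=1}\omega\ \in\Omega .
\]
Every vertex has a neighbour with any prescribed label: flipping coordinate $\omega+\ell(u)$ of $u$ gives the label $\omega$. The \emph{parity} of a vertex is its weight modulo two.

For a hypercube edge $e=\{u,u'\}$ with $u$ even and $u'$ odd, define
\[
\iota_e:I_t\to I_t^\Omega,\qquad \iota_e(a)=(t-a)u+au'.
\]
The \emph{lift along $e$} of a segment is its image under $\iota_e$. We regard it as a box with corner $u$ if the segment is low, and with corner $u'$ if it is high. So the parity of the corner equals the side of the segment. In the direction of $e$ this box has the original segment or its reflection, and in all other directions it is thin. Two properties follow.
\begin{enumerate}[(L1)]
\item If two segments are apart, so are their lifts along the same edge.
\item If lifts along $e$ and $e'$ have corners $w\ne w'$ and are not apart, then $e=e'=\{w,w'\}$.
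\end{enumerate}
To see (L2), take any coordinate in which $w$ and $w'$ differ. The two segments there have opposite sides and are not apart, so neither is thin. That coordinate is therefore the direction of both $e$ and $e'$.

A \emph{cell} is a tuple $c=(e_1,\dots,e_R)$ of edges. Applying $\iota_{e_i}$ in position $i$ defines a map $\iota_c:I_t^R\to(I_t^\Omega)^R$, and lifts boxes of $I_t^R$ to boxes of $(I_t^\Omega)^R$. The corner of a lifted box consists of one endpoint of $e_i$ for each position $i$. The \emph{ends} of $c$ are the $2R$ pairs $(i,u)$ with $u\in e_i$, and the label of an end is the label of its vertex.

An end $(r,u)$ \emph{leads} $c$ if both of the following hold:
\begin{itemize}
\item its label beats the labels of the other $2R-1$ ends;
\item for $z=\kappa(\ell(u))$, we have $r=r(z)$, and $u$ has parity $1-z_r/t$.
\end{itemize}
A cell has at most one leader. If it has one, we call $z$ the \emph{type} of the cell. Let $\PP$ consist of the lifts of all boxes of $\PP_z$ to all cells of type $z$, for all $z\in G$. By (b), every box placed in a cell with leader $(r,u)$ has corner $u$ in position $r$. We show that $\PP$ is a closed packing in dimension $k=R|\Omega|$.

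\ihdr{Step 4: Boxes with different corners are apart}
Suppose $B,B'\in\PP$ are not apart. Let them come from cells $c=(e_i)_i$ and $c'=(e'_i)_i$, with leaders $(r,u)$ and $(r',u')$. Let $(w_i)_i$ and $(w'_i)_i$ be their corners. By (L2),
\begin{equation}\label{eq-either}
\text{for every } i,\qquad w_i=w'_i\quad\text{or}\quad e_i=e'_i=\{w_i,w'_i\}.
\end{equation}
In either case $w_i\in e'_i$ and $w'_i\in e_i$. Since $w_r=u$ and $w'_{r'}=u'$, each leader is an end of the other cell. If the leaders were distinct, each of their labels would beat the other. So they coincide, and the two cells have the same type $z$.

Thus $B$ and $B'$ are lifts of boxes $A,A'\in\PP_z$. Suppose $A$ and $A'$ were apart in coordinate $i$. Then $w_i$ and $w'_i$ would have different parities, so $e_i=e'_i$ by (\ref{eq-either}), and $B,B'$ would be apart by (L1). Hence $A$ and $A'$ are not apart, and they have the same corner because $\PP_z$ is a packing. So $w_i$ and $w'_i$ have the same parity for every $i$. This excludes the second case in (\ref{eq-either}), and $B$ and $B'$ have the same corner.

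\ihdr{Step 5: No point is exposed}
We first prove the following claim. For every cell $c=(e_i)_i$ and every $z\in G$, some box of $\PP$ contains $\iota_c(z)$ and has, in position $r=r(z)$, a corner that is not an endpoint of $e_r$.

Let $w$ be the endpoint of $e_r$ with parity $z_r/t$, so that $\iota_{e_r}(z_r)=tw$. Choose an $\omega$ of colour $z$ that beats the labels of all ends of $c$, and let $u$ be a neighbour of $w$ with label $\omega$. Since $\omega$ does not beat itself, $u\notin e_r$. Let $c'$ be the cell obtained from $c$ by replacing $e_r$ with $\{w,u\}$. Then $(r,u)$ leads $c'$, the type of $c'$ is $z$, and $\iota_{c'}(z)=\iota_c(z)$. By (a), a box placed in $c'$ contains this point. Its corner in position $r$ is $u$, which proves the claim. In particular $\PP$ is nonempty.

Now take any covered point. It has the form $\iota_c(z)$, where $c$ has some type $y$ and $\PP_y$ covers $z$. If $z$ is not exposed in $\PP_y$, it lies in two boxes with different corners, and their lifts to $c$ have different corners. If $z$ is exposed in $\PP_y$, then $z\in G$ by (c). The claim then gives a box that contains $\iota_c(z)$ and whose corner differs from that of every box placed in $c$. In both cases $\iota_c(z)$ is not exposed in $\PP$. \qed

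\section{Proof of Lemma \ref{lem-amplify}}\label{app-amplify}
Let $A$ be the set of classes. We regard functions on $A$ as functions on $U$, and functions on $A^M$ as functions on $U^M$. By Lemma~\ref{lem-gordan}, it is enough to find $M$ and $f:A^M\to\{\pm1\}$ such that no $p\in V^{\otimes M}$ has $fp>0$ everywhere.

\ihdr{Step 1: Two constants}
Let $\Sigma=\{\pm1\}^A$ and $K=|\Sigma|$. For $\sigma\in\Sigma$, let $D_\sigma$ be the set of probability vectors $w$ on $U$ whose pointwise product $\sigma w$ lies in $V$. These sets are compact and convex, possibly empty, and $D_\sigma=D_{-\sigma}$.

By hypothesis, no member of any $D_\sigma$ is supported in one class. By compactness there is a $\gamma\in(0,1)$ such that
\begin{equation}\label{eq-gamma}
\text{every member of every } D_\sigma \text{ gives each class mass at most } \gamma .
\end{equation}
The sets $D_\sigma$ have no common member $w$. Otherwise, subtracting two sign patterns that differ on just one class would show that the restriction of $w$ to each class lies in $V$, and one of these restrictions is nonzero. By compactness there is a $\rho>0$ such that
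\begin{equation}\label{eq-rho}
\text{no probability vector } w \text{ has } \dist(w,D_\sigma)\le\rho \text{ for all } \sigma .
\end{equation}
Here distance is Euclidean, and the distance to the empty set is infinite.

\ihdr{Step 2: The function $f$}
Choose $m\ge1$ with $K\gamma^m\le1/2$. Let $\JJ$ be the set of injective maps $j:\Sigma\to A^m$, and choose a positive integer $N\ge2|\JJ|/\rho^2$. Put $M=m+|\JJ|N$. The first $m$ coordinates form the \emph{head}. The others form the \emph{tail}, which has a group of $N$ coordinates for each $j\in\JJ$.

For $h\in A^m$, let $\sigma_{j,h}=j^{-1}(h)$ if $h$ is in the image of $j$, and let $\sigma_{j,h}$ be the constant $1$ otherwise. Define
\[
f\big(h,(a_{j,i})_{j,i}\big)=\prod_{j\in\JJ}\prod_{i=1}^N\sigma_{j,h}(a_{j,i}).
\]
Suppose that some $p\in V^{\otimes M}$ has $fp>0$ everywhere. After scaling, $|p|$ is the law of a random $X\in U^M$ with full support. Let $C\in A^m$ list the classes of the head of $X$.

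Fixing all arguments of $p$ but one leaves a function in $V$, whose sign is given by $f$ and depends only on the class. So the law of any coordinate of $X$, given all the others, lies in some $D_\sigma$. We use this in two ways.

\ihdr{Step 3: The tail leaves $C$ uncertain}
By (\ref{eq-gamma}), a head coordinate falls in any given class with probability at most $\gamma$, given all other coordinates. By averaging, the same bound holds given the tail and the classes of the earlier head coordinates. The chain rule gives
\begin{equation}\label{eq-spread}
\Pr(C=h\mid\text{tail})\le\gamma^m\qquad\text{for all } h\in A^m .
\end{equation}

\ihdr{Step 4: The tail confines $C$ to a short list}
Condition on $C=h$ and consider group $j$. As a function of one coordinate of this group, $f$ equals $\pm\sigma_{j,h}$. So the law of $X_{j,i}$ given all other coordinates lies in $D_{\sigma_{j,h}}$. By convexity, so does its law $w_i$ given only $C=h$ and $X_{j,1},\dots,X_{j,i-1}$. So does the average $\bar w=\frac1N\sum_i w_i$.

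Let $\hat w_j=\frac1N\sum_i\mathbf 1_{X_{j,i}}$ be the empirical distribution of the group. The vectors $\mathbf 1_{X_{j,i}}-w_i$ are martingale differences, each with expected squared norm at most one. Hence $\mathbb E\|\hat w_j-\bar w\|^2\le1/N$, and by Markov's inequality
\[
\Pr\big(\dist(\hat w_j,D_{\sigma_{j,h}})>\rho\ \big|\ C=h\big)\le\frac1{N\rho^2}.
\]
Call $h\in A^m$ \emph{plausible} if $\dist(\hat w_j,D_{\sigma_{j,h}})\le\rho$ for all $j\in\JJ$. By the union bound, $C$ is plausible with probability at least $1/2$.

The set of plausible values depends only on the tail, and it has fewer than $K$ elements. Indeed, $K$ distinct plausible values would form the image of some $j$. Then $\hat w_j$ would be within $\rho$ of every $D_\sigma$, contrary to (\ref{eq-rho}). So by (\ref{eq-spread}), $C$ is plausible with probability at most $(K-1)\gamma^m<1/2$. This contradiction shows that $p$ does not exist. \qed

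\section{Proof of Theorem \ref{thm-pairs}}\label{app-pairs}
\bhdr{Necessity}
The first $\min(t,n)$ columns form a $t$-window, so some $x\in\supp P_0$ and $y\in\supp P_1$ agree on them. Their rows are at distance at most $\max(n-t,0)$. Hence $d\le n-t$.

\bhdr{Sufficiency}
Increasing $d$ if necessary, assume $n=t+d$. For $j\in[0,n]$ and $z\in I_t$, let
\[
h_j(z)=\binom jz\binom{n-j}{t-z}\Big/\binom nt .
\]
This is the probability that a uniform word of weight $j$ has $z$ ones on a given set of $t$ positions. It is positive exactly when $j-d\le z\le j$.

Assign to the low segment $[0,g]$ the weights $[0,g]$, and to the high segment $[g,t]$ the weights $[g+d,n]$. Then:
\begin{enumerate}[(W1)]
\item the functions $h_j$, for the weights $j$ of a segment, span exactly the functions on $I_t$ supported in that segment;
\item if two segments are apart, every weight of one differs from every weight of the other by at least $d$.
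\end{enumerate}
Property (W2) is immediate. Property (W1) follows by triangularity: for $a\in I_t$, the largest point in the support of $h_a$ is $a$, and the smallest point in the support of $h_{a+d}$ is $a$.

Take a closed packing in $I_t^k$ from Lemma~\ref{lem-packing}. Assign to each box the product of the weight sets of its segments. For each corner $s$ that occurs, let $U_s\subseteq[0,n]^k$ be the union of these products over the boxes with corner $s$. By (W2),
\begin{equation}\label{eq-far}
\text{if } u\in U_s,\ u'\in U_{s'} \text{ and } s\ne s', \text{ then } |u_i-u'_i|\ge d \text{ for some } i.
\end{equation}
In particular the sets $U_s$ are disjoint. We take them as the classes of $U=\bigcup_sU_s$.

For a vector $u$ of weights, of any length, write $h_u(z)=\prod_ih_{u_i}(z_i)$. Let $V\subseteq\R^U$ be the rational space of the functions
\[
p_\phi(u)=\sum_{z\in I_t^k}\phi(z)h_u(z),\qquad \phi:I_t^k\to\R .
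\]
Taking tensor products in (W1) shows that $p_\phi$ vanishes on the weights of a box if and only if $\phi$ vanishes on that box. Suppose $p_\phi$ is supported in one class $U_s$. Then $\phi$ vanishes on every box whose corner is not $s$. Since the packing is closed, these boxes contain every covered point. So $\phi$ vanishes on all boxes, and $p_\phi=0$.

Lemma~\ref{lem-amplify} now gives $M$ and a function $\nu$ on $U^M\subseteq[0,n]^L$, where $L=kM$. Orthogonality to $V^{\otimes M}$ means that
\begin{equation}\label{eq-orth}
\sum_u\nu(u)h_u(z)=0\qquad\text{for all } z\in I_t^L .
\end{equation}
Summing over $z$ gives $\sum_u\nu(u)=0$. So the positive and negative parts of $\nu$ have the same nonzero mass. Normalize them to distributions $\pi_0$ and $\pi_1$. To sample from $P_b$, draw $u$ from $\pi_b$, and then choose the rows independently, with row $i$ uniform among the words of weight $u_i$.

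For (i) in Definition~\ref{def-pair}, it is enough to consider windows with exactly $t$ positions in each row. A pattern on such a window, with $z_i$ ones in row $i$, has probability
\[
\sum_u\pi_b(u)h_u(z)\Big/\prod_i\binom t{z_i}
\]
under $P_b$. By (\ref{eq-orth}), this does not depend on $b$. For (ii), any $u\in\supp\pi_0$ and $u'\in\supp\pi_1$ lie in different products of classes. By (\ref{eq-far}), the weights of some row differ by at least $d$, so the two rows are at distance at least $d$. \qed

\section{Proof of Theorem \ref{thm-oneway} and its corollaries}\label{app-oneway}
\bhdr{Reliability}
For $n\ge3t+1$, the pair used by $\FF_1$ exists by Theorem~\ref{thm-pairs}. The matrix sent by Alice passes Bob's test. Any other matrix that passes is within distance $2t$ of it in every row, and so belongs to the same support.

\bhdr{Secrecy}
The message bits are encoded independently. Hence the marginal of the whole transmission on any $t$-window does not depend on the message. Fix Eve's coins. Each view that her strategy can produce specifies a $t$-window and the values on it. This view occurs exactly when the transmission has those values on that window. Its probability is therefore the same for all messages.

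\bhdr{Rate}
Each message bit costs $nL\len$ communicated bits.

\bhdr{Necessity}
This is the argument of \cite{DDWY93}. If $n\le3t$, split the paths into sets $T_1,T_2,T_3$ of size at most $t$. By secrecy, there are possible transmissions $x$ of message $0$ and $y$ of message $1$ that agree on $T_1$. Consider the transmission that equals $x$ on $T_1\cup T_2$ and $y$ on $T_3$. Eve can produce it from $x$ by overwriting $T_3$, and from $y$ by overwriting $T_2$. So Bob errs with positive probability under one of these two strategies. \qed

\bhdr{Corollary \ref{cor-detect}}
For $n\ge2t+1$, use an $(n,t,t+1)$-pair, and let Bob reject unless every received matrix lies in one of the two supports. Eve cannot move a matrix from one support to the other, and secrecy holds as above. For $n\le2t$, take $x$ and $y$ as above with $T_3$ empty. Eve can turn $x$ into $y$, which Bob must accept as message $1$. \qed

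\bhdr{Corollary \ref{cor-sharing}}
Use an $(n,t,n-t)$-pair and give row $i$ to committee $i$, one entry to each player. Privacy is property (i). Two matrices that agree in $t+1$ positions of every row are within distance $n-t-1$ in every row, so they cannot come from different supports. \qed

\section{Proof of Theorem \ref{thm-twoway}}\label{app-twoway}
For $n\le2t$, perfectly reliable transmission is impossible even against an adversary who never moves \cite{DDWY93}. It remains to analyze $\FF_2$. Published bits always arrive correctly, since $n=2t+1$.

\bhdr{Reliability}
The true offset $K+K'$ is never removed from $S$. Let $s=|S|$. For uniform $g$,
\[
\mathbb E\Big(\sum_{\Delta\in S}(-1)^{g\cdot\Delta}\Big)^2=s .
\]
So the chosen $g$ splits $S$ into parts whose sizes differ by at most $\sqrt s$. The next size $s'$ therefore satisfies
\[
s'\le\frac{s+\sqrt s}2\le\frac{(\sqrt s+1/2)^2}2,\qquad\text{and hence}\qquad \sqrt{s'}-\frac54\le\frac{\sqrt s-5/4}{\sqrt2}.
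\]
After $\lceil L\log|D|\rceil$ repetitions we have $\sqrt s\le9/4$, so $s\le5$. The last three repetitions reduce the size to at most $3$, $2$ and $1$. Bob then knows the offset and recovers $b$. The vector $g^*$ exists because $J<mL$.

\bhdr{Secrecy}
Fix Eve's coins and condition on her view at the end of stage (i). This view determines the errors $Y_i-X_i$, and hence the offset. It fixes at most $t$ entries of each $X_i$, and the other entries remain independent and uniform. Any $t+1$ columns of $H$ span $\F^{t+1}$, so $K$ is uniform under this conditioning.

The vectors $g$ used in stage (ii), and the vector $g^*$, depend only on the offset and are thus fixed. Everything sent in stage (ii) is determined by the offset and the bits $g\cdot K$. Since $g^*$ is outside the span of the vectors $g$, the bit $g^*\cdot K$ is uniform and independent of those bits. So the joint law of all packets sent in stages (ii) and (iii) does not depend on $b$, and neither does the law of Eve's view.

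The argument holds for every prior view of Eve. It therefore applies to the message bits one after another. \qed

\section{Proof of Theorem \ref{thm-length}}\label{app-length}
Let $n=3t+1$, and identify the symbols $0$, $1$ and idle with $\mathbb Z_3$. Suppose the protocol uses $L$ intervals. Let $P_0$ and $P_1$ be the laws on $\mathbb Z_3^{L\times n}$ of the transmissions of the two messages, and put $\nu=P_0-P_1$. We use two facts.
\begin{enumerate}[(1)]
\item By secrecy, the Fourier coefficient $\hat\nu(a)$ vanishes whenever every row of $a\in\mathbb Z_3^{L\times n}$ has weight at most $t$.
\item By reliability, any $x\in\supp P_0$ and $y\in\supp P_1$ are at distance at least $2t+1$ in some row. Otherwise Eve could turn both into the same matrix. In particular $\nu\ne0$, and such a row exists whenever $\nu(x)\nu(y)<0$.
\end{enumerate}

For $0\le\sigma\le1$, let $T_\sigma$ be the matrix indexed by $\mathbb Z_3^n$ whose entry at two words at distance $j$ is
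\[
3^{-n}(1+2\sigma)^{n-j}(1-\sigma)^j .
\]
This is the usual noise operator. Each character of weight $w$ is an eigenvector with eigenvalue $\sigma^w$, where $0^0=1$. Let $T=T_{1/8}^{\otimes L}$, and let $T^{i,\sigma}$ be obtained from $T$ by replacing its $i$-th factor with $T_\sigma$. Put
\[
Z=\langle|\nu|,T|\nu|\rangle>0,\qquad \theta=\frac54\Big(\frac78\Big)^2=\frac{245}{256}.
\]

\bhdr{Lower bound on $\langle\nu,T\nu\rangle$}
At distance $2t+1$ or more, an entry of $T_{1/8}$ is at most $\theta^t$ times the same entry of $T_0$. Comparing eigenvalues gives $\langle|\nu|,T^{i,0}|\nu|\rangle\le Z$. So the pairs $(x,y)$ that are this far apart in row $i$ contribute at most $\theta^tZ$ to $Z$. By (2), every negative term of $\langle\nu,T\nu\rangle$ comes from such a pair, for some $i$. Hence
\[
\langle\nu,T\nu\rangle\ge(1-2L\theta^t)Z .
\]

\bhdr{Upper bound on $\langle\nu,T\nu\rangle$}
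By (1), every $a$ with $\hat\nu(a)\ne0$ has a row $i$ of weight at least $t+1$. Its eigenvalue under $T$ is then at most $2^{-t-1}$ times its eigenvalue under $T^{i,1/4}$. All eigenvalues are nonnegative, and entrywise $0\le T_{1/4}\le(6/5)^nT_{1/8}$. Therefore
\[
\langle\nu,T\nu\rangle\le2^{-t-1}\sum_{i=1}^L\langle\nu,T^{i,1/4}\nu\rangle\le L\,2^{-t-1}\Big(\frac65\Big)^{3t+1}Z=\frac35L\Big(\frac{108}{125}\Big)^tZ\le L\theta^tZ .
\]
The two bounds give $3L\theta^t\ge1$, as claimed. \qed

\end{document}
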